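# The price of an unknown indegree: optimal certification of edges in linear non-Gaussian acyclic models

Claude

*Autonomous unpublished manuscript*

**Abstract.** A sparse, regular linear non-Gaussian acyclic model (LiNGAM) on $p$ variables can be learned from order $\log p$ observations without knowing its indegree. Such a guarantee says nothing about the output when the model is not sparse and regular. We therefore require two things of an estimator, each with prescribed probability. It must recover every regular LiNGAM, meaning one with a well-conditioned covariance and with edge weights and fourth cumulants bounded away from zero, which forces bounded degree. It must also report no false edge in *any* linear acyclic model of indegree at most $D$. Errors are uniformly sub-Gaussian throughout.

For each fixed $\tau>0$, we determine the optimal sample size up to constants when $D\le p^{1/2-\tau}$ or $D\ge p^{1/2+\tau}$. It is $D\log p$ in the first range and $D$ for $p^{1/2+\tau}\le D\le p^{1-\tau}$. With no indegree bound it is $p/\log p$. Thus trusting an edge costs exponentially more than finding it, yet is possible with $o(p)$ observations.

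## Main Objectives and Outline

**Main objectives**

- Determine the sample size at which the edges of a learned LiNGAM can be trusted, when only an indegree bound $D$, or no bound, is available.
- Give one algorithm, which does not take $D$ as input, that attains this size outside a window around $D=\sqrt p$.

Section 1 states the problem and Section 2 reviews earlier work. Section 3 gives the population results, and Section 4 gives the algorithm and its optimality. All proofs are in the Appendix.

## 1. Introduction

### Definition of linear SEMs

A linear structural equation model (SEM) on a directed acyclic graph $G$ with nodes $1,\dots,p$ and edge set $E$ is
$$X=BX+\epsilon,\qquad B_{jk}\ne0\iff (k\to j)\in E .$$
The errors are independent and centered, with variances $\sigma_j^2>0$ and fourth cumulants $\kappa_j$. Put
$$W=I-B,\qquad A=W^{-1},\qquad \Omega=\operatorname{diag}(\sigma_j^2),\qquad \Sigma=A\Omega A^\top .$$
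We write $\|\cdot\|$ for the Euclidean and operator norms, $\|\cdot\|_F$ for the Frobenius norm, and $\|\cdot\|_{\max}$ for the largest absolute entry. Also $\|M\|_{(s)}=\max_{|T|\le s}\|M_{TT}\|$.

### Two model classes

Fix $K\ge100$, $\alpha\in(0,1/3]$ and $\tau\in(0,1/2)$. Constants $c,C>0$ depend only on these, and $p$ is large in terms of them.

- **Possible models $\mathcal L_{p,D}$.** These are all linear SEMs with indegree at most $D$ and $\|\epsilon_j\|_{\psi_2}\le K\sigma_j$. Weights and variances are arbitrary, and errors may be Gaussian. Taking $D=p$ removes the indegree bound.
- **Regular models $\mathcal R_p$.** These are the models in $\mathcal L_{p,p}$ for which $\Sigma$ has eigenvalues in $[1/K,K]$, every edge has $|B_{jk}|\ge1/K$, and every $|\kappa_j|\ge1/K$.

In a regular model $\sigma_j^2\in[1/K,K]$ and $\|W\|,\|A\|\le K$. Its indegrees and outdegrees are therefore at most $K^4$.

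### Certified recovery

An estimator $\widehat G$ with edge set $\widehat E$ is **$D$-certified** if
$$\inf_{\mathcal R_p}P(\widehat G=G)\ge1-\alpha\qquad\text{and}\qquad\sup_{\mathcal L_{p,D}}P(\widehat E\not\subset E)\le\alpha .$$
It may omit edges of a difficult model, but it may not invent them. Let $n^*(p,D)$ be the least number of i.i.d. observations for which such an estimator exists. We prove the following rates.

| Indegree bound | Order of $n^*(p,D)$ |
|---|---|
| $1\le D\le p^{1/2-\tau}$ | $D\log p$ |
| $p^{1/2+\tau}\le D\le p^{1-\tau}$ | $D$ |
| none | $p/\log p$ |

The last two rows are cases of a formula that holds for all $D\ge p^{1/2+\tau}$:
$$n^*(p,D)\asymp\psi(p,D):=\frac{\min\{p,\ D\log(p\log p/D)\}}{\log p}.$$

## 2. Recent Works on LiNGAMs

### Recovery when $n<p$

Shimizu et al. (2006) proved that LiNGAMs are identifiable. Wang and Drton (2020) and Zhao et al. (2022) gave high-dimensional algorithms. Our starting point is OptLiNGAM (Oh et al., 2025), which attains sample complexity $d_{in}\log(p/d_{in})$ under regularity conditions without knowing the indegree $d_{in}$. Oh et al. (2026) treat cyclic models.

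These guarantees apply once $n$ is large relative to the unknown sparsity. The user cannot tell from them whether that point has been reached.

### Error control

- Robins et al. (2003) showed that faithfulness does not give uniformly consistent causal inference. Genin and Mayo-Wilson (2020) showed that orientation in a LiNGAM of fixed dimension can be decided with error control at every sample size.
- Schultheiss and Bühlmann (2023) give asymptotically valid tests of ancestry. Wang et al. (2023) give confidence sets for orderings, asymptotically valid when $n\gg p^2$ up to logarithms.
- Jahn et al. (2026) study false positive control in causal discovery. Zhao (2026) studies honest intervals after discovery in linear Gaussian models.
- In regression, Nickl and van de Geer (2013) and Cai and Guo (2017) showed that honest confidence statements generally cannot adapt to sparsity.

Our lower bound for $D\le\sqrt p$ adapts the sparse mixtures of Ingster et al. (2010) and Cai and Guo (2017). The main contribution is the range $D\ge p^{1/2+\tau}$. There, to our knowledge, neither the upper nor the lower bound was known.

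Proposition 1 uses the insensitivity of cumulants to small errors in a residual. This effect also underlies the higher-order orthogonal estimators of Mackey et al. (2018) and Jin et al. (2025).

## 3. New Properties of LiNGAMs

### Comparing a model with a candidate

A **candidate** is an acyclic weight matrix $\tilde B$, with graph $\tilde G$, together with a diagonal matrix $\tilde\Omega$. Define $\tilde W,\tilde A,\tilde\Sigma$ as above. We require that

- $\|\tilde W\|,\|\tilde A\|\le2K$,
- the nonzero weights have modulus at least $1/(2K)$,
- $\tilde\Omega_{jj}\in[1/(2K),2K]$.

Each row and column of $\tilde W$ then has at most $d_0=\lceil16K^4\rceil$ nonzero entries.

Under the true model, the candidate's residuals are
$$R=\tilde WX=U\epsilon,\qquad U=\tilde WA=I+N .$$
The matrix $N$ measures how much each error leaks into the other residuals. Let $T_{jl}=\operatorname{cum}(R_l,R_l,X_l,X_j)$. Condition $\mathsf M(\eta)$ states that
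$$\|\Sigma-\tilde\Sigma\|_{\max}\le\eta,\qquad |T_{ll}|\ge1/K-\eta,\qquad |T_{jl}-\tilde A_{jl}T_{ll}|\le\eta\quad\text{for all }j,l .$$

**Proposition 1.** There is $\eta_0>0$ with the following property. If a model in $\mathcal L_{p,p}$ and a candidate satisfy $\mathsf M(\eta)$ with $\eta\le\eta_0$, then

1. $\|A-\tilde A\|_{\max}\le C\eta$ and $\|N\|_{\max}\le C\eta$;
2. every causal ordering of $G$ is a causal ordering of $\tilde G$, so $N$ is strictly lower triangular in that ordering;
3. $c\le\sigma_l\le C$ and $c\le|\kappa_l|\le C$ for all $l$.

### From the ordering to the edges

Edges are entries of $A^{-1}$, and entrywise control of $A$ does not control its inverse. The next result bounds the amplification that acyclicity permits. Let $w_j^\top$ be row $j$ of $W$.

**Theorem 2.** In the setting of Proposition 1, let $G$ have indegree at most $D$.

1. If $s\ge\min\{p,D+d_0\}$ and $\|\Sigma-\tilde\Sigma\|_{(s)}\le c$, then $\|B-\tilde B\|_{\max}\le C\|\Sigma-\tilde\Sigma\|_{(s)}$.
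2. $\|B-\tilde B\|_{\max}\le C\max_j\|w_j\|\cdot\max_l\|Ne_l\|$.
3. $\max_j\|w_j\|\le C\exp(\|N\|_F^2/2)$.
4. If $s\ge d_0$, $\|\Sigma-\tilde\Sigma\|_{(s)}\le1$ and $\|A-\tilde A\|_{(s)}\le1/(4K)$, then $\max_j\|w_j\|\le C^{1+D/s}$.

Part 3 is Carleman's resolvent inequality for a nilpotent matrix. Together with part 2 it explains the rate $p/\log p$. Non-Gaussianity lets the data certify that $\|N\|_F^2\lesssim p/n$ and $\|Ne_l\|^2\lesssim\sqrt p\log p/n$. The second bound gains a power of $p$, which outweighs the loss $e^{Cp/n}$ once $n\ge Cp/\log p$.

### Example: a hidden cascade

Let $v_0=e_1$, and let $v_1,\dots,v_L$ be unit vectors supported on disjoint layers in $\{3,\dots,p\}$. Put $H_t=v_t^\top\epsilon$ and $\gamma=2^{1-L}$. Define
$$\begin{aligned}X_i&=\epsilon_i-\gamma v_{1i}H_0&&\text{in layer }1,\\ X_i&=\epsilon_i-4v_{ti}H_{t-1}&&\text{in layer }t\ge2,\\ X_2&=X_1+\epsilon_2-\gamma H_L ,\end{aligned}$$
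and $X_i=\epsilon_i$ at all other nodes. Each $H_t$ is a linear form in $X_1$ and the first $t$ layers, so this is a linear SEM. In particular,
$$H_L=\gamma^{-1}X_1+\sum_{t=1}^L4^{L-t}v_t^\top X .\tag{1}$$
Hence $X_1$ cancels from the equation for $X_2$, and **there is no edge $1\to2$**. Nevertheless, for $L\asymp\log p$ and random layers, the model is hard to distinguish from one whose only edge is $1\to2$.

## 4. Proposed Algorithm

### Leakage scores

The data are split into a bounded number of independent batches. We write $n$ for the batch size, which affects only constants. Put
$$\delta=\sqrt{\log p/n},\qquad\omega=\sqrt p\,\delta^2,$$
and let $s\le p$ be the largest integer with $s\log(ep/s)\le c_1n$.

Following Good (1975), combine four observations into $Z=2^{-1/2}\sum_{k=0}^3\mathrm i^kX^{(k)}=A\zeta$. The $\zeta_l$ are independent, with
$$E\zeta_l=E\zeta_l^2=E\zeta_l^3=0,\qquad E\zeta_l^4=\kappa_l .$$
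Thus fourth moments of $Z$, taken without conjugation, are fourth cumulants of $X$. Given a candidate, put $Y=\tilde WZ$ and
$$\Xi_{jl}=\operatorname{Re}(Y_jY_l^3)\,\mathbf 1\{j\ne l\}.$$

Let $F$ be the Frobenius inner product of the means of $\Xi$ over two batches. Let $F_l$ be the median, over order $\log p$ disjoint groups, of the same statistic for column $l$.

### The algorithm

The algorithm uses five tests.

- **Test 1.** Median-of-means estimates of the covariances and fourth cumulants of $X$ satisfy $\mathsf M(C_1\delta)$.
- **Test 2.** The sample second-moment matrix $S_n$ satisfies $\|S_n-\tilde\Sigma\|_{(s)}\le a$.
- **Test 3.** $F\le C_3p/n$.
- **Test 4.** $\max_lF_l\le C_4\omega$.
- **Test 5.** Average $\Xi$ over disjoint blocks of size $b$. For all unit vectors $x,u$ supported in a common set of size $s$, at least half of the block means $\bar\Xi$ satisfy $|x^\top\tilde A\bar\Xi u|\le a$.

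**Input:** the observations and $K,\alpha,\tau$, which determine $C_1,a,C_3,C_4,b,c_1$ in that order.

**Step (1): Proposal.** Find a candidate that passes Test 1. Keep its graph, and refit its weights and error variances by least squares on a new batch. If no candidate passes, or the refit is not a candidate, return the empty graph.

**Step (2): Certification.** Run Tests 1 and 2 on the refit, using new batches. If $n\ge p^{(1+\tau)/2}$, also run Tests 3–5.

**Return:** $\tilde G$ if all these tests pass, and the empty graph otherwise.

### Theoretical results

**Theorem 3: Guarantee for the algorithm.**

1. If $n\ge C\log p$, then $P(\widehat G=G)\ge1-\alpha$ for every model in $\mathcal R_p$.
2. Suppose that $n\ge CD\log(ep/D)$, or that $D\ge p^{1/2+\tau}$ and $n\ge C\psi(p,D)$. Then for every model in $\mathcal L_{p,D}$,
$$P\big(\text{the refit is accepted and }\|B-\tilde B\|_{\max}>1/(4K)\big)\le\alpha .$$
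In particular, $P(\widehat E\not\subset E)\le\alpha$.

**Theorem 4: Lower bound for an arbitrary estimator.**

1. If $1\le D\le\sqrt p$, then $n^*(p,D)\ge cD\log(1+p/D^2)$.
2. If $\sqrt p\le D\le p$, then $n^*(p,D)\ge c\,\psi(p,D)$.

In both lower bounds, the regular model has a single edge. The competing models have bounded variances and continuous errors with fourth cumulant $-2$. The difficulty therefore does not come from nearly Gaussian errors.

**Corollary 5: Optimality.** For $1\le D\le p^{1/2-\tau}$ we have $n^*(p,D)\asymp D\log p$. For $p^{1/2+\tau}\le D\le p$ we have $n^*(p,D)\asymp\psi(p,D)$. In particular,
$$n^*(p,p)\asymp p/\log p .$$

## 5. Discussion

**Summary**

- The cost of finding a regular graph is governed by its own indegree. The cost of trusting its edges is governed by the largest indegree that one is unwilling to exclude.
- The familiar rate $D\log(p/D)$ is the optimal certification rate for $D\le p^{1/2-\tau}$. It is not optimal for $D\ge p^{1/2+\tau}$.
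- False edges can be excluded with $o(p)$ observations, without any sparsity, eigenvalue or non-Gaussianity assumption on the competing models.

**Future works**

- For $p^{1/2-\tau}<D<p^{1/2+\tau}$, our bounds give only $cD\le n^*\le CD\log p$.
- The algorithm is not computationally efficient. For $D=p$, the proof of error control uses only Tests 1, 3 and 4, which take polynomial time for a given candidate.
- Our recovery guarantee covers bounded degree and fourth cumulants bounded away from zero. We have not determined the rates for larger classes of regular models.

## Reference

- Banks, J., Moore, C., Vershynin, R., Verzelen, N., & Xu, J. (2018). Information-theoretic bounds and phase transitions in clustering, sparse PCA, and submatrix localization. *IEEE Trans. Inf. Theory*, 64.
- Cai, T. T., & Guo, Z. (2017). Confidence intervals for high-dimensional linear regression: minimax rates and adaptivity. *Ann. Statist.*, 45.
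- Genin, K., & Mayo-Wilson, C. (2020). Statistical decidability in linear, non-Gaussian causal models. NeurIPS workshop paper.
- Goldberg, P., & Jerrum, M. (1995). Bounding the Vapnik–Chervonenkis dimension of concept classes parameterized by real numbers. *Mach. Learn.*, 18.
- Good, I. J. (1975). A new formula for cumulants. *Math. Proc. Camb. Phil. Soc.*, 78.
- Ingster, Y., Tsybakov, A., & Verzelen, N. (2010). Detection boundary in sparse regression. *Electron. J. Stat.*, 4.
- Jahn, E., Chandrasekaran, V., Eberhardt, F., & Schulman, L. (2026). Causal discovery with false positive error control. arXiv:2611.25376.
- Jin, J., Mackey, L., & Syrgkanis, V. (2025). It's hard to be normal: the impact of noise on structure-agnostic estimation. arXiv:2507.02275.
- Mackey, L., Syrgkanis, V., & Zadik, I. (2018). Orthogonal machine learning: power and limitations. *ICML*.
- Nickl, R., & van de Geer, S. (2013). Confidence sets in sparse regression. *Ann. Statist.*, 41.
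- Oh, S., Han, S., & Park, G. (2025). Optimal estimation of linear non-Gaussian structure equation models. *AISTATS*, PMLR 258, 748–756.
- Oh, S., Han, S., & Park, G. (2026). The statistical cost of causal discovery with feedback. arXiv:2609.34050.
- Rio, E. (2009). Moment inequalities for sums of dependent random variables under projective conditions. *J. Theoret. Probab.*, 22.
- Robins, J., Scheines, R., Spirtes, P., & Wasserman, L. (2003). Uniform consistency in causal inference. *Biometrika*, 90.
- Schultheiss, C., & Bühlmann, P. (2023). Ancestor regression in linear structural equation models. *Biometrika*, 110.
- Shimizu, S., Hoyer, P., Hyvärinen, A., & Kerminen, A. (2006). A linear non-Gaussian acyclic model for causal discovery. *JMLR*, 7.
- Vershynin, R. (2018). *High-Dimensional Probability*. Cambridge University Press.
- Wang, Y. S., & Drton, M. (2020). High-dimensional causal discovery under non-Gaussianity. *Biometrika*, 107.
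- Wang, Y. S., Kolar, M., & Drton, M. (2023). Confidence sets for causal orderings. arXiv:2305.14506.
- Zhao, Ruiqi (2026). How long must an honest confidence interval be after causal discovery? Benign and malignant weak edges. arXiv:2611.30256.
- Zhao, Ruixuan, He, X., & Wang, J. (2022). Learning linear non-Gaussian directed acyclic graph with diverging number of nodes. *JMLR*, 23.

## Appendix A - Standard Tools

For (T1)–(T3) and the VC uniform law, see Vershynin (2018, Chapters 4, 6 and 8).

**(T1) Sample covariance.** In $\mathcal L_{p,p}$, if $|T|+t\le n$, then $\|(S_n-\Sigma)_{TT}\|\le C\sqrt{(|T|+t)/n}\,\|\Sigma_{TT}\|$ with probability at least $1-2e^{-t}$.

**(T2) Hanson–Wright.** If $\epsilon$ has independent, centered, uniformly sub-Gaussian coordinates and $\|Q\|\le c$, then $E\exp(\epsilon^\top Q\epsilon-E\epsilon^\top Q\epsilon)\le e^{C\|Q\|_F^2}$.

**(T3) Decoupling.** Let $z_l$ be independent centered vectors, $(z_l')$ an independent copy, and $\beta$ a bilinear form. Then $E\exp\sum_{l\ne l'}\beta(z_l,z_{l'})\le E\exp\big(4\sum_{l,l'}\beta(z_l,z'_{l'})\big)$.

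**(T4) VC dimension** (Goldberg and Jerrum, 1995). Sets defined by a bounded number of polynomial inequalities of bounded degree in $k$ real parameters have VC dimension $O(k)$.

**(T5) Moments of degenerate sums.** If $E[Y\mid X]=0$, then $\|X+Y\|_{L^4}^2\le\|X\|_{L^4}^2+3\|Y\|_{L^4}^2$ (Rio, 2009). Suppose $f_S$ depends on the independent variables indexed by $S$ and has mean zero in each of them. Grouping by the largest index, then the next largest, and so on, gives
$$\Big\|\sum_Sf_S\Big\|_{L^4}^2\le\sum_S3^{|S|}\|f_S\|_{L^4}^2 .$$

## Appendix B - Proofs of Proposition 1 and Theorem 2

Label the nodes in a causal ordering of $G$, so that $A$ is unit lower triangular.

**Proof of Proposition 1.** Condition $\mathsf M(\eta)$ gives $\sigma_i^2\le\Sigma_{ii}\le C$. Hence $|\kappa_i|\le C\sigma_i^4\le C\sigma_i^2$, and Cauchy–Schwarz gives $\sum_i|A_{li}A_{ji}\kappa_i|\le C$. The argument $X_l$ in $T_{jl}$ removes all errors after $l$, so
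$$T_{jl}=\sum_{i\le l}U_{li}^2A_{li}A_{ji}\kappa_i .\tag{2}$$

Put $C_*=4K(1+K)$. We prove by induction on $l$ that $\max_j|A_{jl}-\tilde A_{jl}|\le C_*\eta$. Since $N=\tilde W(A-\tilde A)$ and the rows of $\tilde W$ have bounded $\ell_1$ norm, the induction hypothesis gives $|U_{li}|\le CC_*\eta$ for $i<l$. With $b_l=U_{ll}^2\kappa_l$, equation (2) then gives
$$|T_{jl}-b_lA_{jl}|\le CC_*^2\eta^2\le\eta$$
for $\eta_0$ small. Taking $j=l$ shows that $|b_l|\ge1/K-2\eta\ge1/(2K)$. Moreover,
$$|b_l||A_{jl}-\tilde A_{jl}|\le|b_lA_{jl}-T_{jl}|+|T_{jl}-\tilde A_{jl}T_{ll}|+|\tilde A_{jl}||T_{ll}-b_l|\le(2+2K)\eta .$$
This completes the induction and proves part 1.

Suppose an edge $k\to j$ of $\tilde G$ is the only directed path from $k$ to $j$ in $\tilde G$. Then $|\tilde A_{jk}|=|\tilde B_{jk}|\ge1/(2K)$, so $A_{jk}\ne0$ and $k<j$. For an arbitrary edge of $\tilde G$, a longest path between its endpoints consists of such edges. This proves part 2.

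Now $U_{ll}=1$, so $|\kappa_l|=|b_l|\ge1/(2K)$. Part 3 follows from $|\kappa_l|\le C\sigma_l^4$. ∎

**Proof of Theorem 2.** *Part 1.* Let $h=w_j-\tilde w_j$, which is supported on nodes before $j$. Both $A$ and $\tilde A$ are lower triangular, so $w_j^\top\Sigma h=\tilde w_j^\top\tilde\Sigma h=0$. The supports of $w_j$ and $h$ lie in a common set of size at most $s$. Therefore
$$c\|h\|^2\le h^\top\tilde\Sigma h=w_j^\top(\tilde\Sigma-\Sigma)h\le\|\Sigma-\tilde\Sigma\|_{(s)}(2K+\|h\|)\|h\|,$$
and the claim follows by rearranging.

*Part 2.* We have $W-\tilde W=-W\tilde AN\tilde W$. Use $\|\tilde A\|\le2K$ and the bounded $\ell_1$ norm of the columns of $\tilde W$.

*Part 3.* Let $s_1\ge\dots\ge s_p$ be the singular values of $U$. Since $U$ is unit triangular, $\prod_is_i=1$ and $\sum_is_i^2=p+\|N\|_F^2$. Using $x\le e^{x-1}$,
$$\|U^{-1}\|^2=\prod_{i<p}s_i^2\le\exp\sum_{i<p}(s_i^2-1)\le\exp(1+\|N\|_F^2).$$
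Finally, $W=U^{-1}\tilde W$.

*Part 4.* Cut the ordering into consecutive intervals $I_1<\dots<I_r$, each containing at most $\lfloor s/d_0\rfloor$ points of the support of $w_j$. We can take $r\le C(1+D/s)$. Let $x_t$ be the restriction of $w_j$ to $I_t$, and let $u_t$ be the restriction of $\tilde Wx_t$ to $I_t$.

The supports of $x_t$ and $u_t$ lie in a common set of size at most $s$, and $\|u_t\|\le2K\|x_t\|$. Triangularity gives $\tilde A_{I_tI_t}\tilde W_{I_tI_t}=I$, so $x_t^\top\tilde Au_t=\|x_t\|^2$. Consequently,
$$x_t^\top Au_t\ge\|x_t\|^2/2 .$$
For $t'<t$ we have $x_{t'}^\top Au_t=0$. For $t'>t$ we have $\|A^\top x_{t'}\|^2\le Cx_{t'}^\top\Sigma x_{t'}\le C\|x_{t'}\|^2$. Since $\sum_{t'}x_{t'}^\top Au_t=w_j^\top Au_t=e_j^\top u_t$, it follows that
$$\|x_t\|\le C\Big(1+\sum_{t'>t}\|x_{t'}\|\Big).$$
Backward induction gives $\|w_j\|\le(1+C)^r$. ∎

## Appendix C - Proof of Theorem 3

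Write $\Theta=E\Xi$ and $\mathcal K=\operatorname{diag}(\kappa_l)$. Primes denote independent copies.

**Lemma 6.** Suppose $\mathsf M(C\delta)$ holds and $n\ge p^{(1+\tau)/2}$. Put $\nu=\|N\|_F$.

1. $\Theta=N\mathcal K+\Delta$ with $\|\Delta\|_F\le C\delta^2(1+\nu)\nu$. Moreover, $\|\Theta\|_F\asymp\nu$.
2. $\|\langle\Xi,\Xi'\rangle\|_{L^2}\le C\sqrt p(\sqrt p+\nu^2)$ and $\|\langle\Xi e_l,\Xi'e_l\rangle\|_{L^2}\le C(\sqrt p+\nu^2)$.
3. For $x,u$ as in Test 5, $\|x^\top\tilde A\Xi u\|_{L^2}\le C(1+\|\Sigma\|_{(s)}^{1/2})$.

*Proof.* Note that $\omega\to0$. Let $N^{(3)}$ be the entrywise cube of $N$. The matrix with entries $EY_jY_l^3$ equals $U\mathcal K+U\mathcal K(N^{(3)})^\top$, and $\|N^{(3)}\|_F\le C\delta^2\nu$ by Proposition 1. This bounds $\Delta$. The rows of $U$ are bounded because $\operatorname{Var}R_l\le C$ and $\sigma_i\ge c$. So $\nu\le C\sqrt p$ and $\|\Delta\|_F\le C\omega\nu$, which proves part 1.

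Let $\Gamma=\operatorname{Cov}(R)=U\Omega U^\top$. Its diagonal is bounded, its other entries are $O(\delta)$ by $\mathsf M(C\delta)$, and $\|\Gamma\|_F\le C(\sqrt p+\nu^2)$.

A monomial of degree at most three in the $\zeta_i/\sigma_i$, and at most three in the $\bar\zeta_i'/\sigma_i$, has mean zero in each variable that it contains. Apply (T5) to real and imaginary parts. It shows that the $L^4$ norm of a sum of such monomials is at most $C$ times the Frobenius norm of its coefficient tensor. Thus, for $k=1,3$,
$$\Big\|\sum_lY_l^k\bar Y_l'^k\Big\|_{L^4}^2\le C\sum_{l,l'}\Gamma_{ll'}^{2k},\qquad\Big\|\sum_lu_lY_l^3\Big\|_{L^4}^2\le C\sum_{l,l'}u_lu_{l'}\Gamma_{ll'}^3 .$$
For $k=3$ the first bound is $C(p+p^2\delta^6)\le Cp$. The second bound is $C(1+s\delta^3)\le C$, since $s\le n$.

Cauchy–Schwarz now proves part 2 for the complex matrix $(Y_jY_l^3)$. The matrix $\Xi$ is a real orthogonal projection of it. Since $E\langle z,z'\rangle^2=\|Ezz^\top\|_F^2$ cannot increase under such a projection, part 2 follows.

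Part 3 follows from
$$x^\top\tilde A\Xi u=\operatorname{Re}\Big[(x^\top Z)\sum_lu_lY_l^3-\sum_l(\tilde A^\top x)_lu_lY_l^4\Big].\qquad∎$$

### Accuracy of the tests

Each statement below holds with probability at least $1-\alpha/10$.

**(a)** By Chebyshev's inequality and a median over $C\log p$ groups, all covariances and fourth cumulants of $X$ are estimated within $C\delta$ times the product of the relevant standard deviations. The rows of $\tilde W$ have bounded $\ell_1$ norm. Take $C_1$ large and $\delta$ small. Then, simultaneously for all candidates, $\mathsf M(C_1\delta/2)$ implies that Test 1 passes. Conversely, passing forces bounded variances and hence $\mathsf M(2C_1\delta)$.

**(b)** Apply (T1) and a union bound over supports, with $c_1$ small. Test 2 passes if $\|\Sigma-\tilde\Sigma\|_{(s)}\le a/2$. If it passes, then $\|\Sigma-\tilde\Sigma\|_{(s)}\le2a$.

**(c)** Suppose $z$ has mean $\theta$ and $\|\langle z,z'\rangle\|_{L^2}\le v$. Its covariance has Frobenius norm at most $v$. So the inner product of two independent sample means has mean $\|\theta\|^2$ and variance at most $v^2/n^2+2v\|\theta\|^2/n$. Under the hypotheses of Lemma 6, Chebyshev's inequality and the median therefore give
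$$\big|F-\|\Theta\|_F^2\big|\le\tfrac12\|\Theta\|_F^2+C(p+\sqrt p\,\nu^2)/n,$$
$$\big|F_l-\|\Theta e_l\|^2\big|\le\tfrac12\|\Theta e_l\|^2+C(\sqrt p+\nu^2)\delta^2\quad\text{for all }l .$$

**(d)** Assume the hypotheses of Lemma 6 and $\|\Sigma-\tilde\Sigma\|_{(s)}\le1$. For $b$ large, each $x^\top\tilde A\bar\Xi u$ is within $a/2$ of its mean with probability at least $3/4$. On a fixed support, the events in Test 5 form a class of VC dimension $O(s)$ by (T4). For $c_1$ small, the VC uniform law and a union bound over supports put all their empirical frequencies within $1/8$ of their probabilities. Hence Test 5 passes if $\|\tilde A\Theta\|_{(s)}\le a/2$. If it passes, then $\|\tilde A\Theta\|_{(s)}\le2a$.

### Proof of part 1

A regular model is itself a candidate and satisfies $\mathsf M(0)$, so some candidate passes in Step (1). By (a) and Proposition 1, every passing candidate has
$$\|\tilde W-W\|_{\max}=\|\tilde W(A-\tilde A)W\|_{\max}\le C\delta<1/(2K).$$
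Its graph is therefore $G$.

The least squares error at node $j$ is $(S_n)_{PP}^{-1}$ times the sample mean of $X_P\epsilon_j$, where $P=\mathrm{Pa}(j)$ has bounded size. By Bernstein's inequality, all these inverses are bounded, and all refitted weights and variances have error $O(\delta)$. The squared norms of the sample means have total expectation $O(p/n)$. Markov's inequality and the degree bound then give, with probability at least $1-\alpha/10$,
$$\|\tilde W-W\|+\|\tilde A-A\|+\|N\|+\|\tilde\Sigma-\Sigma\|\le C\delta,\qquad\nu^2\le Cp/n .$$
These constants do not depend on the thresholds.

The refit is thus a candidate, and by (2) it satisfies $\mathsf M(C_1\delta/2)$ for $C_1$ large. When Tests 3–5 are run, Lemma 6 gives $\|\Theta\|_F^2\le Cp/n$ and $\|\Theta\|\le C(\delta+\omega)$. By (a)–(d), all tests pass when $C_3$ and $C_4$ are large.

### Proof of part 2

Condition on the refit. All population quantities are then fixed, so we may work on the events (a)–(d) whose hypotheses hold. Suppose the refit is accepted. By (a) and (b), $\mathsf M(2C_1\delta)$ holds and $\|\Sigma-\tilde\Sigma\|_{(s)}\le2a$.

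If $n\ge CD\log(ep/D)$, then $s\ge\min\{p,D+d_0\}$. Theorem 2(1) gives the claim for $a$ small.

In the other case, $n\ge p^{1/2+\tau}/\log p$, so Tests 3–5 were run. Test 3 and (c) give
$$c\nu^2\le Cp/n+C\nu^2\sqrt p/n .$$
Hence $\nu^2\le Cp/n\le C\sqrt p$ and $\|\Delta\|_F\le C\omega$. Test 4 then gives
$$\max_l\|Ne_l\|\le C\sqrt\omega\le Cp^{-\tau/5}.$$
Since $A-\tilde A=\tilde A(\Theta-\Delta)\mathcal K^{-1}$, Test 5 gives $\|A-\tilde A\|_{(s)}\le Ca+o(1)\le1/(4K)$. Parts 2–4 of Theorem 2 now yield
$$\|B-\tilde B\|_{\max}\le Cp^{-\tau/5}\exp\big(C'\min\{p/n,\ D/s\}\big).$$

Let $\lambda=10C'/\tau$. If $n\ge\lambda p/\log p$, the exponential is at most $p^{\tau/10}$. The same holds if $s\ge\lambda D/\log p$, which follows from $n\ge CD\log(p\log p/D)/\log p$. So $n\ge C\psi(p,D)$ implies $\|B-\tilde B\|_{\max}\le Cp^{-\tau/10}\le1/(4K)$.

Every weight of the candidate has modulus at least $1/(2K)$, so every reported edge is in $E$. ∎

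## Appendix D - Proof of Theorem 4(1)

In Appendices D and E, errors have the form $\epsilon_i=\xi_i+g_i$ unless stated otherwise. Here $\xi_i$ is a random sign and $g_i$ is an independent standard normal. This law has variance $2$, sub-Gaussian variance proxy $2$, and fourth cumulant $-2$.

It suffices to find a regular model containing $1\to2$, and a mixture of models in $\mathcal L_{p,D}$ without that edge, whose sample laws are at total variation distance less than $1/3$.

Let $\beta=1/(10\sqrt D)$, and let $\epsilon_1',\dots,\epsilon_D'$ be further independent errors. In the regular model $P_0$,
$$X_2=0.01X_1+\Big(\epsilon_2+\beta\sum_l\epsilon_l'\Big),\qquad X_i=\epsilon_i\quad(i\ne2).$$
Take $D$ disjoint groups of $q=\lfloor(p-2)/D\rfloor$ nodes from $\{3,\dots,p\}$. Form $S$ by choosing one node uniformly from each group. In the model $P_S$,
$$X_i=\beta X_1+\epsilon_i\quad(i\in S),\qquad X_2=\beta\sum_{i\in S}X_i+\epsilon_2,$$
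and $X_i=\epsilon_i$ otherwise.

Let $\Lambda_S=dP_S/dP_0$. For two sets $S,S'$, put $T=S\cap S'$, $k=|T|$ and $u=k\beta^2\le0.01$. Integrating out $X_{S\setminus T}$ and $X_{S'\setminus T}$ shows that $E_0\Lambda_S\Lambda_{S'}$ is the second moment of the likelihood ratio of $(X_1,X_2,X_T)$.

Revealing the signs $\xi$ and the $\epsilon_l'$ can only increase this moment. Here, under $P_S$, we use $D-k$ of the $\epsilon'_l$ as the errors of $S\setminus T$ and index the other $k$ by $T$. The conditional laws are then Gaussian shifts. Integrating $X_2$ and then $X_T$ gives
$$E_0\Lambda_S\Lambda_{S'}\le E\exp\Big(uX_1^2+\Big(uX_1+\beta\sum_{i\in T}(\epsilon_i-\epsilon_i')\Big)^2\Big)\le(1-8u)^{-1/2}(1-16u)^{-1/2}\le e^{k/D}.$$

For independent $S,S'$, we have $k\sim\mathrm{Bin}(D,1/q)$. The $\chi^2$ divergence of the mixture from $P_0^n$ is thus at most $\exp\{D(e^{n/D}-1)/q\}-1$. This is below $0.1$ when $n\le cD\log(1+p/D^2)$. ∎

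## Appendix E - Proof of Theorem 4(2)

We apply a truncated second-moment argument, as in Banks et al. (2018), to the cascade of Section 3. Two cascades may have incompatible orderings and nearly singular covariances. Steps 3 and 4 deal with these two difficulties.

We may assume $D\le p-2$. Put
$$L=\lceil2\log_2p\rceil+1,\qquad m=\lfloor D/L\rfloor,\qquad q=\lfloor(p-2)/m\rfloor\ge L .$$
Then $\gamma\le p^{-2}$ and $mq\asymp p$. It suffices to treat
$$n=\lfloor c_*\min\{m\log q,\ p/L\}\rfloor\asymp\psi(p,D),$$
where $c_*$ is small and is chosen last. The notation $\tilde O$ hides powers of $\log p$.

### Step 1: The two hypotheses

Fix $m$ disjoint groups of $q$ nodes from $\{3,\dots,p\}$. In each group, draw an ordered list of $L$ distinct nodes uniformly. Give the $t$-th node the entry $\pm m^{-1/2}$ in $v_t$, with an independent sign. The resulting cascade has indegree at most $mL\le D$ and no edge $1\to2$.

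Deleting the term $\gamma H_L$ from $X_2$ changes the sample law by $O(\gamma\sqrt n)=o(1)$ in total variation. After that, $X_2-X_1$ and the ungrouped nodes in $\{3,\dots,p\}$ are independent noise, which we discard. On the remaining $\bar p=mq+1$ coordinates,
$$X=(I+N)\epsilon,\qquad N=VJV^\top,\qquad V=(v_0,\dots,v_L).$$
The only nonzero entries of $J$ are $J_{10}=-\gamma$ and $J_{t,t-1}=-4$ for $t\ge2$. Call this law $P_V$.

The regular model $P_*$ has the single edge $1\to2$, with weight one. On the $\bar p$ retained nodes its errors are $\xi_i+\sqrt{1+\theta}\,g_i$, where
$$\theta=2\|J\|_F^2/(mq).$$
This inflation matches the total variance of the cascade.

Reveal $\xi$ under both hypotheses. Let $P_0$ be the reference law $X=\xi+g$, and let $\phi$ be the standard normal density. Define, as functions of $X$,
$$H=(I+J)^{-1}V^\top X,\qquad\mu=VJH=X-(I+N)^{-1}X .$$
Since $\det(I+N)=1$, the likelihood ratios of one observation relative to $P_0$ are
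$$\Lambda_V=\frac{\phi(X-\xi-\mu)}{\phi(X-\xi)},\qquad\Lambda_*=(1-\vartheta)^{\bar p/2}e^{\vartheta\|X-\xi\|^2/2},\qquad\vartheta=\frac\theta{1+\theta}.$$

By (1), $H_L=h^\top X$ with $h=V(\gamma^{-1},4^{L-1},\dots,4,1)^\top$, so $\|h\|\asymp4^L$. We have $H_0=v_0^\top X$, and the backward recursion $H_{t-1}=(H_t-v_t^\top X)/4$ for $t\ge2$ is a contraction. Thus $H$ is a linear function of $(V^\top X,h^\top X)$ with bounded norm. Consequently,
$$\log\Lambda_V=\mathfrak q(V^\top X,\ V^\top\xi,\ h^\top X)\tag{3}$$
for a fixed quadratic form $\mathfrak q$ of bounded operator norm. These definitions, and (3), apply to any $V$ with orthonormal columns.

Bold letters denote matrices with one column per observation, and $\Lambda^{\otimes n}$ denotes a product over observations. Define
$$\mathcal E_V=\big\{\|\mathbf H\|\le C\sqrt n,\quad\|V^\top\boldsymbol\xi\|\le C\sqrt n,\quad\Lambda_*^{\otimes n}\ge e^{-L^2}\big\}.$$
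Then $P_V(\mathcal E_V)\to1$ uniformly in $V$. The first two conditions follow from (T1), since $n\gg L$. For the third, $\|\mathbf X-\boldsymbol\xi\|_F^2$ dominates a $\chi^2$ variable with $(\bar p-L-1)n$ degrees of freedom. It therefore exceeds $\bar pn-Cp$ with probability tending to one. On that event, $-\log\Lambda_*^{\otimes n}\le C(\bar pn\theta^2+p\theta)\le CL$.

### Step 2: Overlaps

For independent draws $V,V'$, write $V^\top V'=e_0e_0^\top+\rho$. Row and column $0$ of $\rho$ vanish. Its other entries are uncorrelated, with mean zero and variance $1/(mq)$. Also $\rho=m^{-1}\sum_{l=1}^mz_l$, where the $z_l$ are independent signed partial permutation matrices, one for each group.

Let $\ell\in\{0,\dots,L\}$ be the largest integer such that, for every $t\le\ell$, the $t$-th layers of $V$ and $V'$ share more than $m/2$ nodes.

**Lemma 7.** Given $C$, the following hold for $c_*$ small and $p$ large.

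1. $Ee^{Cn\|\rho\|_F^2}\le2^{L^2}$ and $Ee^{Cn\ell}\le2$.
2. $P(\|\rho\|_F>p^{-2/5})\le\exp(-p^{1/25})$.
3. Let $Q$ be a sum of five forms $\sum_ic_i\rho_i\rho_{\pi(i)}$, where $i$ ranges over some of the entries, $|c_i|\le C$, and $\pi$ is injective. Then $Ee^{n(Q(\rho)-EQ(\rho))}\le1.01$.

*Proof.* Within a group, any $j$ specified coincidences between the two lists have probability at most $1/(q(q-1)\cdots(q-j+1))\le(e/q)^j$. Averaging over the signs and expanding the product gives
$$Ee^{\langle M,z_l\rangle}\le\prod_i\big(1+e(\cosh M_i-1)/q\big).$$
Let $\varrho$ be the mean of $m$ independent variables that equal $\pm1$ with probability $e/(2q)$ each, and $0$ otherwise. Then
$$Ee^{\langle M,\rho\rangle}\le\prod_iEe^{M_i\varrho}.\tag{4}$$

Splitting at $|x|=\frac12\log q$ shows that $1+e(\cosh x-1)/q\le e^{C'x^2/\log q}$. So $\varrho$ has variance proxy $O(1/(m\log q))$, and $Ee^{Cn\varrho^2}\le2$. Write $e^{Cn\|\rho\|_F^2}$ as a Gaussian average of exponentials of linear forms. Then (4) gives the first bound in part 1. The second follows from
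$$P(\ell\ge j)\le2^{jm}(e/q)^{jm/2}\le q^{-jm/4}.$$

For $x=p^{9/20}\le m$, we have $Ee^{x\varrho}\le e^{C'x^2/(mq)}\le2$. Markov's inequality at level $p^{-2/5}/L$, with a union bound over entries, gives part 2.

For part 3, split $Q-EQ$ into $m^{-2}\sum_l(Q(z_l)-EQ(z_l))$ and five sums over $l\ne l'$. Apply Hölder's inequality with exponent six. Since $|Q(z_l)|=O(L)$, Hoeffding's lemma bounds the first factor by $\exp(O(n^2L^2/m^3))\to1$.

For each other factor, apply (T3) and then apply (4) twice. This gives the bound $(E\cosh(C'n\varrho\varrho'))^{L^2}$. By Cauchy–Schwarz,
$$E\cosh(C'n\varrho\varrho')\le1+C'^2n^2\,E\varrho^4\,Ee^{C'n\varrho^2}\le1+C''n^2\Big(\frac1{p^2}+\frac1{m^2p}\Big).$$
Its $L^2$-th power is at most $\exp(C''c_*^2+o(1))$. ∎

### Step 3: Small overlaps

In this step, $V$ and $V'$ are any two matrices with orthonormal columns and the same $v_0$. Assume $\|\rho\|\le c_0$, a small constant. We have
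$$\Lambda_V\Lambda_{V'}\,\phi(X-\xi)=e^{\langle\mu,\mu'\rangle}\phi(X-\xi-\mu-\mu').$$
Substitute $g=X-\xi-\mu-\mu'$. The derivative of this map is $(I+N)^{-1}(I-NN')(I+N')^{-1}$, whose determinant is $\det(I-\rho J\rho^\top J)$. Hence
$$k(\xi):=E_0[\Lambda_V\Lambda_{V'}\mid\xi]=\frac{E_g\,e^{\langle\mu,\mu'\rangle}}{|\det(I-\rho J\rho^\top J)|}.\tag{5}$$
Here $g$ is standard normal and, with $\epsilon=\xi+g$,
$$H=V^\top\epsilon+\rho JH',\qquad H'=V'^\top\epsilon+\rho^\top JH,\qquad\langle\mu,\mu'\rangle=H^\top J^\top\rho JH'.\tag{6}$$

Solve (6) by a Neumann series. Then $\langle\mu,\mu'\rangle$ is a quadratic form in $\epsilon$ with operator norm $O(\|\rho\|)$ and Frobenius norm $O(\|\rho\|_F)$. Also $\|EHH'^\top-2e_0e_0^\top\|_F\le C\|\rho\|_F$, so its mean is $O(\|\rho\|_F^2+\gamma^2)$. The logarithm of the determinant in (5) is $O(\|\rho\|_F^2)$. Jensen's inequality and (T2) give
$$E\,k(\xi)^2\le\exp\big(C\|\rho\|_F^2+C\gamma^2\big).\tag{7}$$

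### Step 4: Arbitrary overlaps

We claim that every pair drawn from the prior satisfies
$$E_0\big[\Lambda_V^{\otimes n}\Lambda_{V'}^{\otimes n}\mathbf 1_{\mathcal E_V\cap\mathcal E_{V'}}\big]\le C\exp\big(Cn(\|\rho\|_F^2+\ell)\big).\tag{8}$$
If $\|\rho\|\le c_0$, this follows from (7).

Otherwise, let $\Pi$ project onto the right singular vectors of $\rho$ with singular value above $c_0$. Its rank $r$ satisfies $1\le r\le\|\rho\|_F^2/c_0^2$. Add $L+1$ independent coordinates with the reference law, and let the columns of $V_{\rm aux}$ be their coordinate vectors. Set
$$V''=V'(I-\Pi)+V_{\rm aux}\Pi .$$
This matrix has orthonormal columns and the same $v_0$. Its overlap with $V$ is $\rho(I-\Pi)$, to which (7) applies. At the cost of a factor two, we also restrict the integral to $\|V_{\rm aux}^\top\mathbf X\|,\|V_{\rm aux}^\top\boldsymbol\xi\|\le C\sqrt n$.

Let $h,h',h''$ correspond to $V,V',V''$. Change variables in each observation by
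$$X^\dagger=(I+hh^\top+h'h'^\top)^{1/2}X,\qquad X^\ddagger=(I+hh^\top+h''h''^\top)^{-1/2}X^\dagger .$$

*Size of the change.* Since $(\sqrt{1+t}-1)^2\le t$, on the truncation event we have
$$\|\mathbf X^\dagger-\mathbf X\|_F^2\le\|h^\top\mathbf X\|^2+\|h'^\top\mathbf X\|^2\le Cn .$$
On that event, $V^\top\mathbf X=(I+J)\mathbf H$, $V'^\top\mathbf X$ and $V''^\top\mathbf X$ all have norm $O(\sqrt n)$. The cosine between $h$ and $h''$ has modulus at most $c_0+\gamma^2\le1/2$. So the projection of $\mathbf X$ onto their span has Frobenius norm $O(\sqrt n)$, and the same is then true of $\mathbf X^\dagger$. It follows that
$$\|\mathbf X^\ddagger-\mathbf X\|_F+\|h^\top\mathbf X^\ddagger\|+\|h''^\top\mathbf X^\ddagger\|\le C\sqrt n,\qquad\|\mathbf X^\ddagger\|_F^2\le\|\mathbf X\|_F^2+Cn .$$
The columns of $\mathbf X^\ddagger-\mathbf X$ lie in the span of $h,h',h''$. Let $\Pi_3$ project onto that span.

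*Change in the integrand.* Replace $(\mathbf X,V,V')$ by $(\mathbf X^\ddagger,V,V'')$. The matrices of arguments in (3) have norm $O(\sqrt n)$ before and after the replacement, and they change by matrices of rank $O(r)$. Each log likelihood ratio therefore changes by $O(rn)$. Including the Gaussian density, we obtain
$$\prod(\Lambda_V\Lambda_{V'})(X)\,\phi(X-\xi)\le e^{Crn+C\sqrt n\|\Pi_3\boldsymbol\xi\|_F}\prod(\Lambda_V\Lambda_{V''})(X^\ddagger)\,\phi(X^\ddagger-\xi),$$
where the products run over the observations.

*Jacobian.* If $\ell<L$, at least $m/2$ nodes of layer $\ell+1$ of $V$ lie outside that layer of $V'$. At such a node, $|h_i|=4^{L-\ell-1}/\sqrt m$, while $|h_i'|$ is zero or differs from it by a factor of at least four. So $\min_\pm\|h\pm h'\|\ge c4^{L-\ell}$. Thus, for every $\ell\le L$,
$$\det(I+hh^\top+h'h'^\top)=1+2\|h\|^2+\tfrac14\|h-h'\|^2\|h+h'\|^2\ge c\,16^{2L-\ell}.$$
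The corresponding determinant with $h''$ is at most $C16^{2L}$. Hence $dX\le C4^\ell\,dX^\ddagger$.

Now integrate over $\mathbf X^\ddagger$ without the indicators, and apply Cauchy–Schwarz in $\boldsymbol\xi$. Use (7) for the pair $(V,V'')$, together with the sub-Gaussian bound $Ee^{C\sqrt n\|\Pi_3\boldsymbol\xi\|_F}\le e^{C'n}$. Since $1\le r\le C\|\rho\|_F^2$, this proves (8).

### Step 5: Typical overlaps

Let $\|\rho\|_F\le p^{-2/5}$ and $\mathcal I=E_0[\Lambda_V\Lambda_{V'}/\Lambda_*]$. The substitution of Step 3 gives
$$\mathcal I=\frac{(1-\vartheta^2)^{-\bar p/2}\,Ee^S}{|\det(I-\rho J\rho^\top J)|},\qquad S=\langle\mu,\mu'\rangle-\vartheta\langle g,\mu+\mu'\rangle-\tfrac\vartheta2\|\mu+\mu'\|^2 .$$
Equation (6) still holds, now with $g\sim N(0,(1+\vartheta)^{-1}I)$. The sub-exponential norm of $S$ is $\tilde O(p^{-2/5})$, so
$$\log Ee^S\le ES+\tfrac12ES^2+\tilde O(p^{-6/5}).$$

Put $M=J^\top\rho J$. Expanding (6) to first order in $\rho$, and using $\operatorname{tr}J=0$, gives
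$$ES=2\langle M,\ \rho+\rho J+J^\top\rho\rangle-2\theta\|J\|_F^2+\tilde O(p^{-6/5}).$$
With $\Phi=VMV'^\top$, we have $\|S-\epsilon^\top\Phi\epsilon\|_{L^2}=\tilde O(p^{-4/5})$ and
$$E(\epsilon^\top\Phi\epsilon)^2=(4+O(\theta))\big[\|M\|_F^2+(\operatorname{tr}\Phi)^2+\operatorname{tr}\Phi^2\big]-2\sum_i\Phi_{ii}^2 .$$
The two trace terms are $O(\|\rho\|_F^4+\gamma)$, and the last term is nonpositive. Therefore $\frac12ES^2\le2\|M\|_F^2+\tilde O(p^{-6/5})$.

The determinant contributes $\langle\rho J,J^\top\rho\rangle+O(\|\rho\|_F^4)$ to $\log\mathcal I$. The prefactor contributes $mq\theta^2/2+\tilde O(p^{-2})$. Define
$$Q(\rho)=\langle\rho J,J^\top\rho\rangle+2\langle M,\ \rho+\rho J+J^\top\rho+M\rangle .$$
Because $J$ is a weighted shift, $Q$ has the form required in Lemma 7(3). Only its last term has nonzero mean. By the choice of $\theta$,
$$EQ(\rho)=2\|J\|_F^4/(mq)=2\theta\|J\|_F^2-mq\theta^2/2 .$$
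Collecting the terms gives
$$\log\mathcal I\le Q(\rho)-EQ(\rho)+\tilde O(p^{-6/5}).\tag{9}$$

### Step 6: Conclusion

Let $\bar\Lambda$ be the prior average of $\mathbf 1_{\mathcal E_V}\Lambda_V^{\otimes n}/\Lambda_*^{\otimes n}$. By Step 1, $E_*\bar\Lambda\to1$. Its second moment is
$$E_*\bar\Lambda^2=E_{V,V'}E_0\big[\mathbf 1_{\mathcal E_V\cap\mathcal E_{V'}}\Lambda_V^{\otimes n}\Lambda_{V'}^{\otimes n}/\Lambda_*^{\otimes n}\big].$$

Pairs with $\|\rho\|_F\le p^{-2/5}$ contribute at most $1.01+o(1)$, by (9), Lemma 7(3) and $n\le p$.

For the other pairs, use $\Lambda_*^{\otimes n}\ge e^{-L^2}$ on $\mathcal E_V$. By (8), Hölder's inequality and Lemma 7(1)–(2), they contribute at most
$$C(2e)^{L^2}\exp(-p^{1/25}/3)=o(1).$$

Thus $E_*|\bar\Lambda-1|\le0.1+o(1)$. The sample law of the mixture of cascades is therefore within total variation distance $0.1+o(1)$ of that of $P_*$. No estimator can report $1\to2$ with probability at least $2/3$ under $P_*$ and at most $1/3$ under every cascade. ∎
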